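# Dynamics of Variational Bayesian Learning of Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of variational Bayesian (VB) learning shows that the optimal variational posterior empties the redundant components of a mixture when the Dirichlet hyperparameter is small. In this paper, we study the iterative algorithm that is used to compute it. We prove that, on the time scale of $n$ iterations, where $n$ is the sample size, the mixing proportions follow an explicit deterministic path. This gives the elimination time with its exact constant. We then prove that the elimination can remain incomplete. With probability bounded away from zero, the algorithm keeps a redundant component forever and misses the optimal free energy by a multiple of $\log n$, even from initial values that succeed with infinite data. If the likelihood is tempered, the failure probability vanishes if and only if the inverse temperature tends to zero. These results hold for any dimension and any number of components, under compactness and identifiability conditions. A lower bound of order $n$ on the elimination time holds for every exponential family.

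## 1 Introduction

A common way to use VB learning is to start with too many mixture components and let the algorithm remove the unnecessary ones [1][7]. The theoretical basis of this practice is due to K. Watanabe and S. Watanabe [17]. Their bounds on the stochastic complexity change form at $\phi_0=(M+1)/2$, where $\phi_0$ is the Dirichlet hyperparameter and $M$ is the dimension of one component. From this they inferred how $\phi_0$ affects the learning process. They also proposed using the bounds to test experimentally whether the algorithm reaches the optimum.

The optimum itself is now well understood. For compact parameter sets, Wang and Yang [16] obtained matching bounds and proved that the redundant weights vanish below the threshold. Pham, Le and Ho [13] derived limit laws below, at and above it. These works concern a global optimizer, or a solution whose distance from the optimal value is assumed to be controlled.

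Less is known about the algorithm. Convergence has been proved for a correctly specified number of components [15] and under contraction conditions [3]. Studies of the EM algorithm and its gradient variant treat slow convergence in overfitted models [9] and global convergence to the true density [2][20]. To our knowledge, it has not been determined whether the VB algorithm removes redundant components, or how long this takes.

As our main results, we answer both questions.

1. The mixing proportions have an explicit scaling limit. Below the threshold, the redundant proportions become negligible after $(\tau^*+o(1))n$ iterations, and we give $\tau^*$ in closed form.
2. For every fixed $\phi_0$ below the threshold, the algorithm reaches the optimal free energy up to a constant with positive probability. With positive probability it also misses it by order $\log n$. At inverse temperature $\beta$, the asymptotic failure probability lies between $e^{-C/\beta}$ and $e^{-c/\beta}$.
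3. For every exponential family, including gaussians with unknown covariances, order $n$ iterations are necessary from initial values near a redundant true parameter. A stopping rule with a fixed tolerance stops before anything is removed.

Section 2 fixes the model and Section 3 describes the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their consequences and limits.

## 2 Mixture of Exponential Family

Each component has a density

$$q_b(x)=\exp\{b\cdot f(x)+f_0(x)-g(b)\},\qquad b\in B\subset R^M .$$

The family is minimal, so $I(b)=\nabla^2g(b)$ is positive definite. The model with $K$ components is

$$p(x|\theta)=\sum_{k=1}^K a_kq_{b_k}(x),\qquad \theta=\{a_k,b_k\}_{k=1}^K .$$

Under the prior $\varphi$, the vector $\mathbf a$ is symmetric Dirichlet with parameter $\phi_0>0$, and the $b_k$ are independent with density $\varphi(b)$. Put

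$$\kappa=\frac{M+1}{2}-\phi_0 .$$

The samples $X^n$ are independent with density $p_0$. We write $P_n$ for the sample average and $P_0$ for the expectation, and set

$$H_n(\theta)=P_n\log\frac{p_0}{p(\cdot|\theta)},\qquad H(\theta)=P_0\log\frac{p_0}{p(\cdot|\theta)} .$$

## 3 The Variational Bayesian Algorithm

### 3.1 The Update Rule

We allow an inverse temperature $\beta=\beta_n\in(0,1]$, as in [19], and assume that

$$m=\beta n\to\infty .$$

Ordinary VB learning is the case $m=n$. For distributions $Q$ of the hidden labels $Y^n$ and $r$ of the parameter, the free energy is

$$\overline F[Q,r]=\beta\Big\langle\log\frac{Q(Y^n)p_0(X^n)}{p(X^n,Y^n|\theta)}\Big\rangle_{Q,r}+\mathrm{KL}(r\|\varphi).$$

Its infimum $\overline F_{\min}$ is the stochastic complexity of [17] when $\beta=1$.

The algorithm minimizes over $r$ and $Q$ alternately. Suppose that $Q$ is the conditional law of the labels under a parameter $\theta$. Following Lindsay [11], define

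$$D(b)=P_n\big[q_b/p(\cdot|\theta)\big].$$

A superscript $+$ denotes the next iterate. The tempered counts and the mean statistics are

$$n_k^+=ma_kD(b_k),\qquad \nu_k^+=\nabla g(b_k)+\nabla\log D(b_k),\tag{1}$$

and $\sum_kn_k^+=m$. The optimal $r^+$ is the product of the Dirichlet distribution with parameters $n_k^++\phi_0$ and the densities

$$r_k^+(b)\propto\varphi(b)\exp\{n_k^+(\nu_k^+\cdot b-g(b))\}.$$

Let $b_k^+$ be the mean of $r_k^+$ and let $J_k^+=\langle g\rangle_{r_k^+}-g(b_k^+)$. With the digamma function $\Psi$, put

$$w_k^+=\exp\{\Psi(n_k^++\phi_0)-J_k^+\},\qquad a_k^+=w_k^+\Big/\sum_lw_l^+ .\tag{2}$$

The optimal $Q^+$ is then the conditional law of the labels under $\theta^+=\{a_k^+,b_k^+\}$.

An initial value $\theta(0)$ with positive weights thus generates parameters $\theta(t)$ and a nonincreasing sequence of free energies $\overline F_t$, $t\ge1$. Substituting the optimal $Q$ gives

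$$\overline F=mH_n(\theta)+\mathrm{KL}(r\|\varphi)-m\Big\{\log\sum_kw_k-\Psi(m+K\phi_0)\Big\}.\tag{3}$$

### 3.2 The Infinite-Sample Iteration

Replace $P_n$ by $P_0$ in the definition of $D$, and put

$$a_k^+=a_kD(b_k),\qquad b_k^+=\arg\max_{b\in B}\{\nu_k^+\cdot b-g(b)\}.$$

This is the population EM algorithm. Denote its iterates by $\theta^\infty(t)$. We call a non-random initial value *convergent* if $H(\theta^\infty(t))\to0$. We call it *separated* if $b_1^\infty(t),\dots,b_K^\infty(t)$ are distinct for every finite $t$. Neither property involves the sample or the hyperparameters.

## 4 Main Results

We use the following conditions.

**(i)** The true density is $p_0=\sum_{j=1}^{K_0}a_j^*q_{b_j^*}$, where $K_0<K$, all $a_j^*>0$, and the $b_j^*$ are distinct interior points of $B$.

**(ii)** The set $B$ is compact and convex, and $g$ is finite on $R^M$. The prior is conjugate: $\varphi(b)\propto\exp\{\xi_0(\nu_0\cdot b-g(b))\}$ on $B$, with $\xi_0>0$.

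**(iii)** The $K_0(M+1)$ functions $q_b$, $\partial q_b/\partial b^{(i)}$ at $b=b_1^*,\dots,b_{K_0}^*$ are linearly independent. There is a function $h$ with $|h|\le Ce^{C|f|}$ such that $\psi(b)=\int hq_b$ vanishes at every $b_j^*$ and satisfies $\psi(b)\ge c\min_j|b-b_j^*|^2$ on $B$, for some $c>0$.

Condition (iii) holds for gaussians with known covariance, for Poisson distributions, and for multinomials with at least $2K_0$ trials. In these families, every polynomial of degree at most $2K_0$ in the mean $\nabla g(b)$ has a polynomial unbiased estimator. So we may take $\psi=\prod_j|\nabla g(b)-\nabla g(b_j^*)|^2$, and the linear independence follows by Hermite interpolation.

Let $\Theta^*$ be the set of parameters with $H(\theta)=0$, all $a_k>0$, and all $b_k\in\{b_1^*,\dots,b_{K_0}^*\}$.

**Proposition 1** *Assume (i)–(iii). For a convergent initial value, $\mathbf a^\infty(t)$ has a limit $\alpha$, and each $b_k^\infty(t)$ with $\alpha_k>0$ converges to some $b_j^*$. Every initial value close enough to a point $\theta^*\in\Theta^*$ is convergent, with $\alpha$ close to the weights of $\theta^*$. It is also separated if its $b_k$ are distinct.*

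Let $\mathcal I_j$ be the set of $k$ with $\alpha_k>0$ and $b_k^\infty(t)\to b_j^*$. Define a path $z(\tau)$ by $z(0)=\alpha$ and

$$\frac{dz_k}{d\tau}=\kappa\Big(\frac{L_j(\tau)\,z_k}{a_j^*}-1\Big)\qquad(k\in\mathcal I_j,\ z_k>0).\tag{4}$$

Here $L_j(\tau)$ is the number of positive coordinates in $\mathcal I_j$, and a coordinate that is zero stays zero.

**Theorem 1 (Main Result)** *Assume (i)–(iii) and let the initial value be convergent. If $\kappa<0$, assume also that all $\alpha_k>0$. Then, for every $T>0$ and every sequence $t_n\to\infty$,*

$$\max_{t_n\le t\le Tm}\big|\mathbf a(t)-z(t/m)\big|\to0\qquad\text{in probability.}$$

Equation (4) is solved by soft thresholding. With $Z_j(s)=\sum_{l\in\mathcal I_j}(\alpha_l-s)_+$, differentiation shows that

$$z_k=a_j^*\frac{(\alpha_k-s_j)_+}{Z_j(s_j)},\qquad \frac{ds_j}{d\tau}=\frac{\kappa Z_j(s_j)}{a_j^*},\qquad s_j(0)=0 .$$

If $\kappa<0$, the weights in each group become equal. If $\kappa=0$, they do not move on this time scale. If $\kappa>0$, the components of each group disappear in increasing order of $\alpha_k$. The last redundant one disappears at

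$$\tau^*=\frac1\kappa\max_j\ a_j^*\int_0^{\alpha_j'}\frac{ds}{Z_j(s)},\tag{5}$$

where $\alpha_j'$ is the second largest weight in $\mathcal I_j$, or $0$ for a singleton. This time is finite exactly when each group has a unique largest weight. For $K_0=1$ and $K=2$, it equals $-(2\kappa)^{-1}\log|\alpha_1-\alpha_2|$.

Theorem 1 does not distinguish an empty component from one that holds $\sqrt m$ samples. The free energy does distinguish them.

**Theorem 2** *Assume (i)–(iii), $\kappa>0$ and $\beta_n\to\beta_0\in[0,1]$. The following hold with positive constants $c,C$ that depend only on the model, the prior and $p_0$.*

*(a) Let the initial value be convergent, and let $\tau^*<\tau<\infty$. With probability at least $1-e^{-c/\beta_0}-o(1)$, where $e^{-c/0}=0$, we have for all $t\ge\tau m$*

$$\overline F_t\le\overline F_{\min}+C,$$

*and $K-K_0$ of the counts $n_k(t)$ are at most $C$.*

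*(b) Let $\beta_0>0$. There are events $\mathcal T_n$, not depending on the initial value, with $\liminf P(\mathcal T_n)\ge e^{-C/\beta_0}$ and the following property. For every convergent and separated initial value and all large $n$, on $\mathcal T_n$,*

$$\inf_t\overline F_t\ge\overline F_{\min}+\frac\kappa2\log m-C,$$

*and at least $K_0+1$ counts exceed $c\sqrt m$ for all large $t$.*

The last theorem needs neither (ii) nor (iii). It covers gaussian mixtures with the usual normal–Wishart prior.

**Theorem 3** *Assume (i), and let $\varphi(b)$ be any probability density that is positive and smooth near each $b_j^*$. For $\theta^*\in\Theta^*$ and $\eta>0$, there are a neighborhood $U$ of $\theta^*$ and $c>0$ such that the following holds with probability at least $1-\eta$ for large $n$. For every $\theta(0)\in U$,*

$$|\theta(t)-\theta^*|\le\eta\qquad(0\le t\le cm).$$

*Moreover, the first $t$ at which $\overline F_t-\overline F_{t+1}$ falls below any fixed positive tolerance is $o(m)$.*

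## 5 Proofs

In Sections 5.1–5.5 we assume (i)–(iii). Let $\mathcal U$ consist of the functions $q_b/p$ and their derivatives in $b$ up to order three, where $b\in B$ and $p$ is a mixture of at most $K+K_0$ components from $B$. Put

$$\sigma=\sup_{v\in\mathcal U}|(P_n-P_0)v| .$$

Ratios of such densities are at most $Ce^{C|f|}$, which has all moments. The class is Lipschitz in a compact parameter with an envelope of the same form. Hence $\sqrt n(P_n-P_0)$ converges weakly on $\mathcal U$ to a tight gaussian process $\mathbb G$ [14, Example 19.7].

It therefore suffices to fix $A$ and argue deterministically on the event $\sigma\le Am^{-1/2}$. All $o(1)$ terms are uniform on this event. Constants $c,C$ depend only on the model, the prior and $p_0$, while $C_A$ may also depend on $A$. How large $m$ must be may depend on every fixed quantity.

### 5.1 The Variational Posterior

**Lemma 1** *Let $r(b)\propto\exp\{\gamma(\mu\cdot b-g(b))\}$ on $B$, with $\gamma\ge\xi_0$. Let $\hat b$ be its mode, $\bar b$ its mean, and $J=\langle g\rangle-g(\bar b)$.*

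*(a) For every $\mu$ and every density $r'$,*

$$|\bar b-\hat b|\le C\gamma^{-1/2},\qquad 0\le J\le C/\gamma,$$

$$\mathrm{KL}(r\|\varphi)\ge\tfrac M2\log\gamma-C,\qquad \mathrm{KL}(r'\|r)\ge c\gamma|\langle b\rangle_{r'}-\bar b|^2 .$$

*For bounded $\mu$, also $\mathrm{KL}(r\|\varphi)\le M\log\gamma+C$.*

*(b) If $\hat b$ stays a fixed distance from $\partial B$, then $\nabla g(\bar b)=\mu+O(1/\gamma)$, $2\gamma J=M+O(1/\gamma)$ and $\mathrm{KL}(r\|\varphi)=\frac M2\log\gamma+O(1)$.*

*(c) If $\gamma|\mu-\nabla g(\bar b)|=O(1)$, then $2\gamma J=M+O(\gamma^{-1/3})$.*

**(Proof)** Put $W=\gamma(g-\mu\cdot b)$. For a smooth vector field $V$ and the outer normal $\mathbf n$,

$$\langle\nabla W\cdot V\rangle=\langle\operatorname{div}V\rangle-\int_{\partial B}(V\cdot\mathbf n)\,r .\tag{6}$$

Take $V=|b-\hat b|^{i-2}(b-\hat b)$ for $i=2,4$. Convexity gives $V\cdot\mathbf n\ge0$ and $\nabla W\cdot(b-\hat b)\ge c\gamma|b-\hat b|^2$. Hence $\langle|b-\hat b|^i\rangle\le C\gamma^{-i/2}$. This proves the first two bounds of (a). The third follows from the maximum entropy property of the gaussian.

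The variance bound holds for all $\mu$, so $\log\langle e^{y\cdot(b-\bar b)}\rangle\le C|y|^2/\gamma$. The variational formula for KL gives the fourth bound. For bounded $\mu$, the function $W$ is $C\gamma$-Lipschitz, so

$$r(b)\le C\gamma^Me^{-c\gamma|b-\hat b|^2}.$$

This gives the last bound of (a). Part (b) is Laplace's method.

For (c), Taylor's formula gives $\langle\nabla W\rangle=O(1)$ and

$$\langle\nabla W\cdot(b-\bar b)\rangle=2\gamma J+O(\gamma^{-1/2}).$$

Take $V=b-b_1^*$ in (6). The left side is $O(1)$ and $V\cdot\mathbf n\ge c$, so $\int_{\partial B}r=O(1)$. With the density bound, this gives $\int_{\partial B}|b-\bar b|\,r=O(\gamma^{-1/3})$. Now take $V=b-\bar b$. **(Q.E.D)**

The density $r_k$ has this form, with $\gamma_k=n_k+\xi_0$ and $\mu_k=(n_k\nu_k+\xi_0\nu_0)/\gamma_k$. Put $N_k=n_k+1$. Since $e^{\Psi(y)}=y-\frac12+O(1/y)$, we always have

$$w_k=n_k+O(1),\qquad ma_k=w_k(1+O(1/m))\asymp N_k .\tag{7}$$

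In cases (b) and (c), respectively,

$$w_k=n_k-\kappa+O(N_k^{-1}),\qquad w_k=n_k-\kappa+O(N_k^{-1/3}).\tag{8}$$

Thus each iteration subtracts about $\kappa$ from each count. A subtraction of this kind is built into the algorithm of Figueiredo and Jain [10].

By (7), the last term of (3) is $O(1)$. Stirling's formula for the Dirichlet factor gives

$$\mathrm{KL}(r\|\varphi)=(K\phi_0-\tfrac12)\log m+\sum_k\Big\{(\tfrac12-\phi_0)\log N_k+\mathrm{KL}(r_k\|\varphi)\Big\}+O(1).\tag{9}$$

### 5.2 Distance from the True Distribution

Let $G$ and $G_0$ be the mixing measures of $p=p(\cdot|\theta)$ and $p_0$. Put

$$\epsilon=\sqrt{H(\theta)},\qquad u=D-1,\qquad \delta_k=\min_j|b_k-b_j^*|,$$

$$|v|_*=\max_j\big(|v(b_j^*)|+|\nabla v(b_j^*)|\big).$$

Assign each $k$ to the *cell* $\mathcal V_j$ of a nearest $b_j^*$. The first estimate below is of a type that goes back to Chen [5].

**Lemma 2** *For all $\theta$ and all $v\in C^2(B)$,*

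$$\epsilon\asymp\sum_j\Big\{\Big|\sum_{k\in\mathcal V_j}a_k-a_j^*\Big|+\Big|\sum_{k\in\mathcal V_j}a_k(b_k-b_j^*)\Big|\Big\}+\sum_ka_k\delta_k^2,\tag{10}$$

$$\Big|\int v\,d(G-G_0)\Big|\le C\Big(\epsilon|v|_*+\|v\|_{C^2}\sum_ka_k\delta_k^2\Big)\le C\epsilon\|v\|_{C^2},\tag{11}$$

$$\|u\|_{C^3}\le C(\epsilon+\sigma),\qquad H_n=\epsilon^2+O(\epsilon\sigma),\qquad \int u\,d(G-G_0)\le-\epsilon^2+C\epsilon\sigma .\tag{12}$$

**(Proof)** Call the right side of (10) $\Xi$. Taylor's formula gives (11) with $\Xi$ in place of $\epsilon$. In particular $|p/p_0-1|\le C\Xi e^{C|f|}$, so

$$\epsilon^2\le\int(p-p_0)^2/p\le C\Xi^2 .$$

Conversely, the squared Hellinger distance is at most $H$. By (iii) and the Cauchy–Schwarz inequality,

$$\sum_ka_k\delta_k^2\le C\int h(p-p_0)\le C\epsilon .$$

The first-order Taylor part of $p-p_0$ therefore has $L^1$ norm $O(\epsilon)$. Linear independence bounds its coefficients, which proves (10) and (11).

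The first part of (12) follows from $P_0[q_b/p]-1=\int q_b(p_0-p)/p$. For the second, write

$$\log(p/p_0)=\int_0^1\frac{p-p_0}{p_y}\,dy,\qquad p_y=(1-y)p_0+yp,$$

and apply (11) to $v(b)=(P_n-P_0)[q_b/p_y]$. For the third, the $P_0$ part of the integral is $-\int(p-p_0)^2/p\le-\epsilon^2$, and (11) bounds the rest. **(Q.E.D)**

In each cell, call a component with the largest count the *leader*. When $\epsilon$ is small, (10) shows that every cell has a leader, with $a_k\ge c$ and $\delta_k\le C\sqrt\epsilon$.

Suppose $\kappa>0$, and put $\overline\lambda=(K-K_0)\phi_0+(MK_0+K_0-1)/2$, the coefficient in [17]. For small $\epsilon$, Lemma 1(a), (3), (9) and (12) give

$$\overline F\ge\overline\lambda\log m+\kappa\sum_{\text{non-leaders}}\log N_k-C_A .\tag{13}$$

If $\epsilon$ is not small, then $\overline F\ge cm$. Both bounds apply to every conjugate $r$ with $\sum_kn_k=m$, and hence to the infimum. For the reverse bound, take $n_j=ma_j^*$ and $\mu_j=\nabla g(b_j^*)$ for $j\le K_0$, and let the other counts be zero. Then $\epsilon=O(1/m)$, and we obtain

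$$|\overline F_{\min}-\overline\lambda\log m|\le C_A .\tag{14}$$

### 5.3 The First Stage of the Algorithm

For $t\ge1$, define the energy $E$ and the step length $d$ by

$$E=\frac{\overline F+\log m}{m},\qquad d^2=\frac1m\sum_k\Big\{\frac{(n_k^+-n_k)^2}{N_k}+N_k|b_k^+-b_k|^2\Big\}.$$

Fix $\rho>0$ such that the closed balls of radius $4\rho$ about the $b_j^*$ are disjoint and lie in $B$. Call $k$ *near* if $\delta_k\le2\rho$. When $\epsilon+\sigma$ is small, the map

$$\Phi=(\nabla g)^{-1}\circ(\nabla g+\nabla\log D)$$

is defined on the balls of radius $2\rho$. There it is within $C(\epsilon+\sigma)$ of the identity in $C^1$.

**Lemma 3** *For large $m$,*

$$E\asymp\epsilon^2+\frac{\log m}{m},\qquad E-E^+\ge cd^2 .\tag{15}$$

*If $\epsilon$ is below a small constant, then also*

$$b_k^+=\Phi(b_k)+O(1/N_k)\quad(k\text{ near}),\qquad |b_k^+-b_k|\le C(\epsilon+\sigma+N_k^{-1/2})\quad(\text{all }k),\tag{16}$$

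$$a_k|u(b_k)|+\mathbf 1_{\{k\text{ near}\}}\,a_k|\nabla u(b_k)|\le C(\sqrt{a_k}\,d+1/m),\tag{17}$$

$$|u|_*\le C\{d+1/m+\sqrt\epsilon\,(\epsilon+\sigma)\},\tag{18}$$

$$\epsilon\le C(d^{2/3}+\sigma+m^{-1/2}).\tag{19}$$

**(Proof)** By compactness, $D\asymp1$ and $\nabla D=O(1)$. Thus the $\mu_k$ are bounded and $N_k^+\asymp N_k$. It follows that $0\le\mathrm{KL}(r\|\varphi)\le C\log m$. With (3) and (12), this gives the first part of (15).

The update of $r$ lowers $\overline F$ by exactly $\mathrm{KL}(r\|r^+)$, and the update of $Q$ does not raise it. The two Dirichlet factors have the same total, so their divergence is a sum of Bregman divergences of $\log\Gamma$. Since $\Psi'(y)\ge1/y$, it is at least $c\sum_k(n_k^+-n_k)^2/N_k$. Lemma 1(a) bounds the other factors. This proves (15).

We have $\mu_k^+=\nabla g(b_k)+\nabla\log D(b_k)+O(1/N_k)$. The mode is Lipschitz in $\mu$ and equals $b_k$ at $\mu=\nabla g(b_k)$. So (16) follows from Lemma 1(a),(b) for large $N_k$, and it is trivial for bounded $N_k$. Then (17) follows from (1), (7) and (16). Applying (17) to the leaders and using (12) gives (18).

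For (19), fix $\varrho\le\rho$. If $k\in\mathcal V_j$ and $\delta_k\le\varrho$, the trapezoidal rule gives

$$u(b_k)=u(b_j^*)+\tfrac12\{\nabla u(b_j^*)+\nabla u(b_k)\}\cdot(b_k-b_j^*)+O((\epsilon+\sigma)\delta_k^3).$$

Insert this into $\int u\,d(G-G_0)$. The terms are bounded as follows.

- Components with $\delta_k>\varrho$ have total weight at most $C\epsilon/\varrho^2$. By (17), they contribute at most $C_\varrho(\sqrt\epsilon\,d+1/m)$.
- The terms containing $u(b_j^*)$ or $\nabla u(b_j^*)$ sum to at most $C_\varrho\epsilon|u|_*$, by (10).
- The terms containing $\nabla u(b_k)$ sum to at most $C(\sqrt\epsilon\,d+1/m)$, by (10) and (17).
- The remainders sum to at most $C\varrho\,\epsilon(\epsilon+\sigma)$.

With (12) and (18), we obtain

$$\epsilon^2\le C\epsilon\sigma+C_\varrho(\sqrt\epsilon\,d+1/m)+(C\varrho+C_\varrho\sqrt\epsilon)\,\epsilon(\epsilon+\sigma).$$

Choose $\varrho$ small, and then $\epsilon$ small. This gives $\epsilon^2\le C(\sqrt\epsilon\,d+\epsilon\sigma+1/m)$, which implies (19). **(Q.E.D)**

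Lemma 3 also holds for the infinite-sample iteration. There we take $E=H$ and

$$d^2=\sum_k\{(a_k^+-a_k)^2/a_k+a_k|b_k^+-b_k|^2\},$$

choose leaders by weight, and delete all terms containing $\sigma$, $m$ or $N_k$. The descent inequality follows from the EM inequality and strong convexity of $g$. The rest of the proof is unchanged.

**(Proof of Proposition 1)** We use Łojasiewicz's length argument [12]. Once $H$ is small, (19) gives $d_t\ge cE_t^{3/4}$. With (15), this yields

$$E_{t+1}\le E_t-cE_t^{3/2},\qquad d_t\le C(E_t^{1/4}-E_{t+1}^{1/4}).\tag{20}$$

Hence $H\to0$ and $\sum_{s\ge t}d_s\le CE_t^{1/4}$. So the weights converge, as does each $b_k$ with $\alpha_k>0$. By (10), its limit is some $b_j^*$.

If the initial value is close to $\theta^*$, the same bound keeps the whole path close to $\theta^*$. On that path $b_k^+=\Phi(b_k)$ with $\Phi$ injective, so distinct components remain distinct. **(Q.E.D)**

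Now consider the VB algorithm from a convergent initial value. By Lemma 1(a) and induction, for each fixed $t\ge1$,

$$\theta(t)\to\theta^\infty(t),\qquad E_t\to H(\theta^\infty(t)).$$

Since $E_t$ is nonincreasing, all of Lemma 3 applies from some fixed time onward.

Choose $t_0\to\infty$ so slowly that $\theta(t_0)-\theta^\infty(t_0)\to0$ and $t_0\le\min(t_n,\sqrt m)$. Let $t_1$ be the first $t\ge t_0$ with $E_t\le C_1(\log m)/m$, where $C_1$ is a large constant. For $t_0\le t<t_1$, we have $E\asymp\epsilon^2$ and $\epsilon\gg\sigma+m^{-1/2}$. So (20) holds there, and

$$t_1=O(\sqrt m),\qquad \max_{t_0\le t\le t_1}|\mathbf a(t)-\alpha|\to0,\qquad b_k(t_1)\to b_j^*\quad(k\in\mathcal I_j).\tag{21}$$

From then on, (15) gives

$$\sup_{t\ge t_1}\epsilon_t^2+\sum_{t\ge t_1}d_t^2\le C\frac{\log m}{m}.\tag{22}$$

### 5.4 Proof of Theorem 1

Put $\eta_m=(\log m)^{-2}$ and let $t\ge t_1$. By (10) and (22), a component with $n_k\ge\eta_mm$ has $\delta_k\le m^{-1/4}(\log m)^C$. By (16), it stays in its cell at the next step.

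For two such components in the same cell, the trapezoidal rule gives

$$\log\frac{D(b_k)}{D(b_l)}=\tfrac12\{\nabla\log D(b_k)+\nabla\log D(b_l)\}\cdot(b_k-b_l)+O((\epsilon+\sigma)|b_k-b_l|^3).$$

Bound the gradients by (17), and use (1) and (8). We obtain

$$\Big|\log\frac{n_k^+}{n_l^+}-\log\frac{n_k}{n_l}+\kappa\Big(\frac1{n_k}-\frac1{n_l}\Big)\Big|\le R_t,\qquad R_t=(\log m)^C(m^{-1/4}d_t+m^{-5/4}).\tag{23}$$

By (22) and the Cauchy–Schwarz inequality, for large $m$,

$$\sum_{t_1\le t\le Tm}R_t\le m^{-1/5}.$$

Thus the total effect of the sample on these ratios is negligible, although it acts for order $m$ steps.

We next show that small components stay small when $\kappa\ge0$. Let $y_k=n_k/n_l$, where $l$ is the current leader of the cell of $k$. Then $y_k\asymp n_k/m$. If $n_k\ge\eta_mm$ and $y_k\le1/2$, then (23) gives

$$y_k^+\le y_k\exp\{-\kappa(1-y_k)/n_k+R_t\}\le y_k-\frac{\kappa}{4m}+2R_t .$$

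If $n_k<\eta_mm$, then $y_k^+\le C\eta_m$. Suppose $y_k(s)\le1/4$ for some $s\ge t_1$. Sum from $s$, or from the last step of the second kind. By induction on $t$,

$$y_k(t)\le\Big(y_k(s)-\frac{\kappa(t-s)}{4m}\Big)_++C\eta_m\qquad(s\le t\le Tm).\tag{24}$$

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the finitely many times at which a coordinate of $z$ reaches zero. Suppose that convergence has been proved up to $\tau_i$. For $i=0$, this is (21).

Call $k$ alive if $z_k(\tau_i)>0$. By (24), the other components have $n_k=o(m)$ until time $Tm$. There are no such components if $\kappa<0$. While the alive counts exceed a fixed fraction of $m$, the alive components keep their cells, and (10) gives

$$\frac{n_k}{m}=a_j^*\Big(\sum_{l\in\mathcal I_j\text{ alive}}\frac{n_l}{n_k}\Big)^{-1}+o(1).$$

Hence (23) is an Euler scheme, with step $1/m$ and total error $o(1)$, for the system

$$\frac{d}{d\tau}\log\frac{z_k}{z_l}=-\kappa\Big(\frac1{z_k}-\frac1{z_l}\Big),\qquad\sum_{k\in\mathcal I_j}z_k=a_j^* .$$

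This system is equivalent to (4). For $\iota>0$, Gronwall's inequality gives uniform convergence on $[\tau_i,\tau_{i+1}-\iota]$, or on $[\tau_i,T]$ if no further coordinate vanishes.

On the remaining interval of length $\iota$, the components that vanish at $\tau_{i+1}$ have $n_k/m=O(\iota)+o(1)$, by (24). The log-ratios of the other alive components move by $O(\iota)+o(1)$, by (23). Letting $\iota\to0$ completes the induction. Finally, $a_k=n_k/m+O(1/m)$. **(Q.E.D)**

### 5.5 Proof of Theorem 2

**(Proof of (a))** We work on the event $\sigma<\zeta m^{-1/2}$, where $\zeta\le1$ is a small constant. By Theorem 1 and (24), all non-leaders have $a_k\le C\eta_m$ between the times $(\tau^*+\tau)m/2$ and $\tau m$. By (22), this interval contains consecutive times $t-1,t$ with

$$d_{t-1}+d_t\le(\log m)^{3/4}/m .$$

At both times $\epsilon\le Cm^{-1/2}$, by (19). In both steps, each non-leader satisfies

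$$|n_k^+-n_k|+N_k|b_k^+-b_k|\le C\sqrt{N_km}\,d=o(1).$$

Consider a non-leader at time $t$. If it is near, the first formula of (8) applies. Otherwise $N_k\le C\sqrt m$, by (10). The update from time $t-1$ then gives

$$\gamma_k|\mu_k-\nabla g(b_k)|\le CN_k\{m^{-1/2}+|b_k(t)-b_k(t-1)|\}+C\le C,$$

so the second formula applies. In either case,

$$ma_ku(b_k)=n_k^+-ma_k=\kappa+O(N_k^{-1/3})+o(1).$$

This is at least $\kappa/2$ if $N_k$ exceeds a constant $C_2$. If $N_k\le C_2$, the same quantity is $O(m^{-1/2})$, by (12).

For the leader $l$ of cell $j$, (10) and (17) give

$$|a_l-a_j^*|\le C\eta_m,\qquad \delta_l^2\le C(\epsilon^2+\eta_m\epsilon),\qquad |u(b_l)|+|\nabla u(b_l)|\le C(\log m)^{3/4}/m .$$

Taylor's formula at $b_l$ then shows that $m\{a_lu(b_l)-a_j^*u(b_j^*)\}=o(1)$.

If some non-leader had $N_k>C_2$, summing these terms and using (12) would give

$$\frac\kappa2-o(1)\le m\int u\,d(G-G_0)\le m(C\epsilon\sigma-\epsilon^2)\le C\zeta^2 .$$

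This is false for small $\zeta$. So all non-leaders have bounded counts at time $t$. By (3), (9) and Lemma 1, $\overline F_t\le\overline\lambda\log m+C$. This bound persists at later times, and (13) and (14) give both conclusions.

The event has probability tending to one if $\beta_0=0$. Otherwise its lower limit is at least $P(\|\mathbb G\|<\zeta\beta_0^{-1/2})$. The norm of a tight centered gaussian process has a gaussian tail, and every centered ball has positive probability [4]. Hence this probability is at least $1-e^{-c/\beta_0}$ for all $\beta_0\le1$. **(Q.E.D)**

**(Proof of (b))** For a constant $A_0$ chosen below, define

$$\mathcal T_n=\Big\{\sup_{v\in\mathcal U}\big|\sqrt m\,(P_n-P_0)v-A_0P_0(hv)\big|<1\Big\}.$$

Since $P_0h=0$, the map $v\mapsto P_0(hv)$ has squared Cameron–Martin norm at most $P_0h^2$. Shifting a symmetric set by a vector of Cameron–Martin norm $y$ multiplies its gaussian measure by at least $e^{-y^2/2}$ [4]. Thus

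$$\liminf P(\mathcal T_n)\ge e^{-A_0^2P_0h^2/(2\beta_0)}P(\|\mathbb G\|<1),$$

which has the required form.

Put $s=A_0m^{-1/2}$ and $u^0(b)=P_0[q_b/p]-1$. On $\mathcal T_n$, we have $\sigma\le(CA_0+1)m^{-1/2}$ and

$$\|u-u^0-s\psi\|_{C^3}\le C(s\epsilon+m^{-1/2}),\qquad\|u^0\|_{C^3}\le C\epsilon .\tag{25}$$

We construct a quantity that the algorithm cannot reduce below $m^{-1/2}$. Until $A_0$ is chosen, no constant depends on it.

*Step 1: the spread.* Choose $y_0>0$ such that $\psi(b)<y_0$ implies $\min_j|b-b_j^*|<\rho$. Let $\omega$ be smooth and nondecreasing, equal to the identity near $0$, and constant on $[y_0,\infty)$. Put

$$\chi=\omega\circ\psi,\qquad S=\int\chi\,dG\asymp\sum_ka_k\delta_k^2 .$$

Apply (11) to $u^0$, and recall that $\epsilon^2\le|\int u^0d(G-G_0)|$. This gives $\epsilon\le C(|u^0|_*+S)$. Since $|\psi|_*=0$, (18) and (25) imply, for small $\epsilon$ and large $m$,

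$$\epsilon\le C(S+d+m^{-1/2}).\tag{26}$$

Here we used $\sqrt\epsilon\,\sigma\le\epsilon^{3/2}+\sigma^{3/2}$ and $\sigma^{3/2}=o(m^{-1/2})$.

*Step 2: one iteration.* Define $\mathcal Lv=v\chi+\nabla\chi\cdot I^{-1}\nabla v$. We claim that

$$S^+-S=\int\mathcal Lu\,dG+O(d^2+1/m).$$

First, $a_k^+=a_k(1+u(b_k))+O(1/m)$. For near $k$, expand $\chi(b_k^+)$ using (16). The error in $a_k^+\chi(b_k^+)$ is

$$O\big(a_ku(b_k)^2+a_k|\nabla u(b_k)|^2+1/m\big).$$

This is $O(d^2+1/m)$, by (17) and $a_k\ge c/m$. If $k$ is not near and $N_k$ exceeds a large constant, then (16) keeps $b_k^+$ in the region where $\chi$ is constant. The remaining components contribute $O(1/m)$. This proves the claim.

Next, $\mathcal L\psi\ge c\chi$ on $B$. Indeed, both terms of $\mathcal L\psi$ are nonnegative. Close to $b_j^*$, the gradient term is at least $c|b-b_j^*|^2$, and elsewhere $\psi\ge c$.

The function $\mathcal L(u-s\psi)$ vanishes at every $b_j^*$. By (11) and (25), its integral against $G$ is $O(\epsilon^2+1/m)$. Therefore

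$$S^+-S\ge csS-C(\epsilon^2+d^2+1/m).\tag{27}$$

*Step 3: the barrier.* Put $Y=S-\Lambda E$, and suppose $Y\ge0$. If $\Lambda\epsilon$ is small and $m$ is large, then (15) and (26) give $\epsilon\le C(Y+d+m^{-1/2})$, with $C$ independent of $\Lambda$. Insert this into (27). By (15), we can fix $\Lambda$ so large that $\Lambda(E-E^+)$ absorbs all terms in $d^2$. We obtain

$$Y^+\ge Y+c_3A_0m^{-1/2}Y-C_3(Y^2+1/m).$$

Now fix $A_0=2C_3/c_3$. The right side equals $m^{-1/2}$ at $Y=m^{-1/2}$, and it is increasing for $Y\le1/(2C_3)$. Since $Y\le C\epsilon$, we conclude that, as long as $E$ is below a small constant,

$$Y\ge m^{-1/2}\quad\Longrightarrow\quad Y^+\ge m^{-1/2}.\tag{28}$$

*Step 4: the algorithm starts above the barrier.* We show that the infinite-sample iteration has $S>\Lambda H$ at arbitrarily large times. Suppose not. Its version of (26) is $\epsilon\le C(S+d)$, so eventually $\epsilon\le Cd$. By (15), $H$ then decays geometrically, and $\sum_t\epsilon_t<\infty$.

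Each weight changes by a factor $1+O(\epsilon_t)$ per step, so every $\alpha_k$ is positive. Since $K>K_0$, two components converge to the same $b_j^*$. Their distance is nonzero at every finite time, by separation. By (16), it eventually changes by a factor $1+O(\epsilon_t)$ per step. It therefore cannot tend to zero, which is a contradiction.

Hence there is a fixed time at which, for large $m$, the VB algorithm has $E$ small and $Y\ge m^{-1/2}$. By (28), $S_t\ge m^{-1/2}$ at all later times.

Finally, let $\varpi$ be the total weight of the non-leaders. By (10), each leader has $\delta_l\le C(\epsilon+\varpi)$, so $S\le C(\varpi+\epsilon^2)$. By (22), $\varpi\ge cm^{-1/2}$ for all $t\ge t_1$. So some non-leader has $n_k\ge c\sqrt m$ at each such time. Then (13) and (14) give the bound on the free energy. **(Q.E.D)**

### 5.6 Proof of Theorem 3

Here constants may depend on $\theta^*$ and $\eta$. We work in a small ball about $\theta^*$. Put $s(x,\theta)=p(x|\theta)/p_0(x)-1$. The ratio $p_0/p$, the function $s$ and each derivative of $s$ are bounded by $Ce^{\varrho|f|}$, where $\varrho$ can be made small by shrinking the ball. These envelopes have as many moments as we need. The function $\Delta=P_0s^2$ is real analytic and is not identically zero.

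*A gradient inequality.* We adapt S. Watanabe's standard form of the likelihood [18]. By Hironaka's theorem [18, Theorem 2.3], a smaller ball is covered by the images of finitely many compact cubes under analytic maps $\pi$. On each cube, $\Delta(\pi(v))$ is a monomial $v^{2l}$ times a positive analytic function.

It follows that $s(x,\pi(v))$ vanishes to order $l_i$ on $\{v_i=0\}$. Taylor's integral formula gives $s=v^lk(x,v)$, where $k$ is smooth in $v$ with envelopes of the same form. Moreover $P_0k=0$ and $P_0k^2>0$. Put $k_i=l_ik+v_i\partial_ik$. Direct calculation gives

$$H_n=-v^lP_nk+v^{2l}P_n\Big[k^2\int_0^1\frac{1-y}{(1+ys)^2}\,dy\Big],$$

$$v_i\partial_iH_n=-v^lP_nk_i+v^{2l}P_n\Big[\frac{k_ik}{1+s}\Big].$$

With probability at least $1-\eta$, all these averages are within $Cm^{-1/2}$ of their expectations, uniformly in $v$. We may require the same of the first two derivatives of $H_n$ in $\theta$.

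On this event, the first identity gives $\mathcal E:=H_n+C_0/m\asymp\Delta+1/m$ for a suitable $C_0$. In the second, choose $i$ with the smallest $|v_i|$ among those with $l_i\ge1$. Then $|v_i|\le C\Delta^{1/(2|l|)}$. For small $\Delta$, the last average is at least $c$, so

$$v_i\partial_iH_n\ge c\Delta-C\sqrt{\Delta/m}.$$

The derivatives of $\pi$ are bounded. Hence there are $\vartheta\in(1/2,1)$ and $c_1,C_1>0$ such that

$$|\nabla_\theta H_n|\ge c\,\mathcal E^{\vartheta}\qquad\text{whenever }C_1/m\le\mathcal E\le c_1 .\tag{29}$$

*One iteration.* Let $\tilde\theta$ be the ordinary EM update of $\theta$. It maximizes a smooth concave function that is strongly concave near $\theta^*$ and has gradient $-\nabla H_n(\theta)$ at $\theta$. So

$$|\tilde\theta-\theta|\le C|\nabla H_n|,\qquad H_n(\tilde\theta)\le H_n(\theta)-c|\nabla H_n|^2 .$$

All counts are of order $m$. Laplace's method in (1) and (2) gives $\theta^+=\tilde\theta+O(1/m)$. The tails are exponentially small because $g$ is convex and $\varphi$ is integrable. Since $\nabla^2H_n$ is bounded,

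$$|\theta^+-\theta|\le C(|\nabla H_n|+1/m),\qquad \mathcal E^+\le\mathcal E-c|\nabla H_n|^2+C/m^2 .\tag{30}$$

*The path.* We apply these bounds up to the first exit from the ball. While $\mathcal E\ge C_1/m$, (29) absorbs the error terms in (30). As in (20), this stage lasts $O(m^{2\vartheta-1})=o(m)$ steps and has length at most $C\mathcal E(0)^{1-\vartheta}$. This length is as small as we wish if $U$ is small.

During the next $\ell\le m$ steps, (30) gives $\sum|\nabla H_n|^2\le C/m$. By the Cauchy–Schwarz inequality, the parameter moves by at most $C\sqrt{\ell/m}$. For $\ell\le cm$ with small $c$, no exit occurs and the first assertion follows.

In the ball, (3), (9) and Laplace's method give

$$\overline F_t=m\mathcal E_t+\tfrac12(MK+K-1)\log m+O(1).$$

So $\overline F_t$ falls by only $O(1)$ during the second stage. Only boundedly many steps of that stage can exceed a fixed tolerance. **(Q.E.D)**

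## 6 Discussion and Conclusion

We derived the scaling limit of the VB algorithm for overfitted mixtures and determined when it reaches the stochastic complexity with probability tending to one.

First, we compare the algorithm with the optimum studied in [13][16][17]. For $\beta=1$, Theorem 2 shows that the experiment proposed in [17] has both outcomes with non-vanishing probability, however large the sample is. The event $\mathcal T_n$ depends only on the sample. So any fixed finite collection of convergent and separated initial values fails together on it. The trap is formed by a fluctuation of order $n^{-1/2}$ that makes the data slightly more dispersed than the true mixture.

Second, Theorem 1 gives the role of the hyperparameters in the learning process. The limit path depends on them only through $\kappa$. Its direction reverses at the threshold found in [17], and the elimination time is proportional to $n/\kappa$. Since $\kappa<(M+1)/2$, no fixed choice of $\phi_0$ removes the factor $n$. This is consistent with the experiments in [8, Section 6.5]. There, a sparse Dirichlet fit retained more components as the sample grew, regardless of how small the hyperparameter was.

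Third, the results suggest a remedy. Theorem 2(a) allows $m$ to diverge arbitrarily slowly. With $\beta=(\log n)/n$ and a convergent initial value with $\tau^*<\infty$, the redundant components are emptied in $O(\log n)$ iterations with probability tending to one. They can then be deleted, and the remaining model can be fitted at $\beta=1$.

Two problems remain open. Theorems 1 and 2 require a compact parameter set and condition (iii), so for gaussians with unknown covariances we have proved only the lower bound of Theorem 3. We also do not characterize the convergent initial values beyond Proposition 1. That is a question about the population EM algorithm, on which [2] makes progress in one dimension.
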